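# The Ising Model on Arbitrary Graphs: Recombination Suffices in the Absence of Frustration

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Ising model is a standard test of whether a genetic algorithm can reconcile competing building blocks. Polynomial run time bounds for GAs are known on the ring and on complete binary trees, in encodings that let two-point crossover cut out a building block. Here it is proved that a single GA finds a ground state on every graph and for every order of the vertices, provided that the weights are integers and the instance is not frustrated. The expected time is polynomial in the number of vertices and the total weight. The GA uses no mutation and builds no model of the graph. It repeatedly places a search point and its complement on the two halves of a line of cells and lets neighbors mate. Uniform, one-point, and two-point crossover all work if selection is polynomially weak and the population is polynomially large. A variant handles arbitrary integer external fields. The polynomials have high degree.

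**Keywords:** Ising model, recombination, cellular genetic algorithm, expected optimization time, correlation inequality

## 1 Introduction

The usual explanation for the success of genetic algorithms (GAs) is that crossover transfers a building block from one parent to the other. This presupposes an encoding in which the block can be cut out. It also leaves open how a GA copes with blocks that are good in isolation but do not fit together.

The Ising model exhibits both difficulties. An instance is a graph on $\{1,\dots,n\}$, $n\ge2$, with nonzero integer edge weights $w_{ik}$. A search point $x\in\{0,1\}^n$ gives vertex $i$ the spin $s_i=2x_i-1$. The edge $\{i,k\}$ is *satisfied* if $w_{ik}s_is_k>0$, and the fitness $f(x)$ is the sum of $|w_{ik}|$ over the satisfied edges. A search point $x$ and its complement $\bar x$ have the same fitness. The instance is *unfrustrated* if some search point satisfies all edges. Examples are the ferromagnet on any graph (all weights positive) and the 2-coloring of any bipartite graph. Different regions of the graph may settle on opposite solutions, and then a whole region has to be reversed.

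Fischer and Wegener [7] analyzed the ring with unit weights. They proved a bound of $O(n^3)$ for mutation-based algorithms and a bound of $O(n^2)$ for two specialized GAs. One of these is a version of Culberson's gene invariant GA (GIGA) [4], whose population is a pair $(x,\bar x)$. They asked for an analysis of less specialized GAs with niching. Sudholt [17] showed that a GA with fitness sharing needs time $O(n^3)$ on complete binary trees, where $(\mu+\lambda)$ EAs need exponential expected time. His encoding stores every subtree in an interval. Fischer [6] gave a polynomial bound for the Metropolis algorithm on the two-dimensional torus, and Briest et al. [3] studied simple EAs on further graphs, among them partially connected cliques.

Each of these results concerns a special family of graphs. We ask whether recombination and spatial niching suffice on *all* graphs. Of course, one can learn the edges by probing (Heckendorn and Wright [9]) and then solve the instance directly. The question is whether a blind adaptation scheme succeeds, even if the regions to be reversed are large, densely connected, and scattered over the string. We prove that it does. To our knowledge, this is the first polynomial bound for a problem-independent GA on the Ising model that makes no assumption on the graph or on the encoding.

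Section 2 defines the algorithm, a cellular version of GIGA. In it, the territories of $x$ and $\bar x$ meet in what biologists call a hybrid zone. The interaction of loci in such zones has been studied by Barton [1] and by Barton and Shpak [2]. Section 3 describes the zone by $n$ interacting random walks. They are a discrete relative of the order-based diffusions of Jourdain and Reygner [10], who give conditions under which the particles stay together. We need the opposite conclusion. Section 4 proves that the zone is unstable whenever $x$ is not optimal, and that this produces a better search point. For a crossover that copies one gene, $O(n^{10}W^5)$ expected fitness evaluations suffice, where $W$ bounds the total weight.

Section 5 extends the polynomial bound to the usual crossover operators under weaker selection. As in [7], a simple process is analyzed first and the others are compared with it. Section 6 adds external fields, and Section 7 discusses elitist and mutation-based algorithms.

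## 2 The Cellular GIGA

Let $F\colon\{0,1\}^n\to[0,W]$ be the function to be maximized, where $W\ge1$ is known. For the Ising model, $F=f$ and $W\ge\sum|w_{ik}|$. Thus $W=n^2$ serves for all graphs with unit weights.

A crossover operator draws a random mask $T\subseteq\{1,\dots,n\}$, independently of the parents. The child inherits the positions in $T$ from the mate and all others from the resident of a cell. The operator is *admissible* if, for some $q\ge1/n$ and all $i\ne k$,

$$\operatorname{Prob}(i\in T)=q\qquad\text{and}\qquad\operatorname{Prob}(i\in T,\ k\notin T)\ge q/n .$$

Uniform, one-point, and two-point crossover are admissible with $q=1/2$ if one of the two children is chosen at random. *One-gene crossover*, where $T$ is a single uniformly chosen position, is admissible with $q=1/n$.

A child $y'$ replaces the resident $y$ with probability $a(y,y')$. This rule has *strength* $\beta$, where $0<\beta\le1/(8W)$, if always

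$$\bigl|a(y,y')-\tfrac12-\beta\Delta\bigr|\le4\beta^2W^2,\qquad\Delta:=F(y')-F(y). \tag{1}$$

In particular, $|a-1/2|\le2\beta W\le1/4$. There are three natural examples:

- the *linear rule* $a=1/2+\beta\Delta$,
- the Boltzmann trial $a=1/(1+e^{-4\beta\Delta})=1/2+\tanh(2\beta\Delta)/2$,
- probabilistic crowding (Mengshoel and Goldberg [14]), which chooses between $y$ and $y'$ in proportion to fitness, applied to $F+1/(4\beta)$. Here $a=1/2+\beta\Delta/(1+2\beta(F(y)+F(y')))$.

The remaining parameters are

$$\tau:=256\,n^5/\beta^2,\qquad m:=\lceil4\tau\rceil,\qquad\ell:=\lceil8m\tau/q\rceil .$$

Note that $\tau\ge2^{14}n^5$.

**Algorithm 1** *(Cellular GIGA)*

1. Choose $x\in\{0,1\}^n$ uniformly at random.
2. Put a copy of $x$ into each of the cells $-m+1,\dots,0$ and a copy of $\bar x$ into each of the cells $1,\dots,m$.
3. Perform $\ell$ steps. In each step, choose an ordered pair $(u,v)$ of adjacent cells uniformly at random. Create a child of the resident in $u$ and the mate in $v$, and let it replace the resident with probability $a$.
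4. Let $x$ be a best search point seen so far and go to 2.

One execution of Steps 2 and 3 is an *epoch*, and $x$ and $\bar x$ are its *founders*. Step 3 is a cellular GA in the sense of Manderick and Spiessens [13], without mutation. A child that equals the resident needs no fitness evaluation, so we bound both the number of evaluations and the number of steps.

The algorithm commutes with complementing a fixed set of positions. Hence, in the analysis of an unfrustrated instance, we may assume that all weights are positive. The satisfied edges are then the monochromatic ones.

## 3 The Hybrid Zone as a Particle System

Fix the founder $x$. It is convenient to consider the *free process*, which has a cell for every integer and runs in continuous time. Each ordered pair of adjacent cells performs a step at rate $1/q$.

Genes are copied only between neighbors. Hence, for every position $i$, there is an integer $p_i$ such that the cells $u\le p_i$ carry the bit $x_i$ and the cells $u>p_i$ carry $\bar x_i$. We call $p_i$ the $i$th *particle*. The vector $p=p(t)\in\mathbb Z^n$ determines the population, and $p(0)=0$. If $y_u(p)$ denotes the individual in cell $u$, the *deficit* of the population is the finite sum

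$$D(p):=\sum_u\bigl(F(y_u(0))-F(y_u(p))\bigr).$$

Let $S_c:=\{i\mid p_i=c\}$. A step between the cells $c$ and $c+1$ proposes to move the particles in $U=T\cap S_c$ together by one unit. They move up if the resident is in $c+1$ and down if it is in $c$. Only one cell changes, so $\Delta=D(p)-D(p\pm\mathbf 1_U)$. In particular, $D$ changes by at most $W$ if one particle moves by one unit.

In every state, each particle receives proposals at rate 1 in each direction. Therefore, the number $R_i$ of its proposals up to time $\tau$ is Poisson distributed with mean $2\tau$. Let $R:=\max_iR_i$.

**Lemma 1.** *An epoch and the free process can be coupled such that the following holds outside an event of probability at most $e^{-m\tau}$. If $R<m$, every individual of the free process up to time $\tau$ also occurs in the epoch. Moreover,*

$$\operatorname{Prob}(R\ge m)\le ne^{-\tau/6}\qquad\text{and}\qquad E(R\cdot\mathbf 1_{R\ge m})\le2n\tau e^{-\tau/6}.$$

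*Proof.* Use the same random choices for the pairs inside the finite line. As long as all $|p_i|<m$, every other pair consists of equal individuals, so the two processes agree. The number of steps inside the line up to time $\tau$ is Poisson distributed with mean $\nu=(4m-2)\tau/q\le\ell/2$. By Chernoff's bound, it exceeds $\ell$ with probability at most $e^{-\nu/3}\le e^{-m\tau}$. Similarly, $\operatorname{Prob}(R_i\ge3\tau)\le e^{-\tau/6}$. The last two claims follow, since $m-1\ge3\tau$ and $E(R_i\mathbf 1_{R_i\ge m})=2\tau\operatorname{Prob}(R_i\ge m-1)$. □

Let $L$ be the generator of the free process. For one-gene crossover with the linear rule, we write $p^*$ for the process and $L^*$ for the generator. With the unit vectors $e_i$,

$$p^*\text{ jumps from }p\text{ to }p\pm e_i\text{ at rate }\ \tfrac12+\beta\bigl(D(p)-D(p\pm e_i)\bigr). \tag{2}$$

The two rates of a particle add up to a value in $[1/2,3/2]$. Their difference is the drift

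$$b_i(p):=\beta\bigl(D(p-e_i)-D(p+e_i)\bigr).$$

All our processes have bounded rates and bounded jumps. Hence Dynkin's formula applies to all functions of polynomial growth.

## 4 The Expected Run Time with One-Gene Crossover

Let $F=f$, let all weights be positive, and let $x$ be non-optimal. The words monochromatic and bichromatic refer to $x$, and $s_i=2x_i-1$. An edge $\{i,k\}$ has the opposite status in exactly $|p_i-p_k|$ cells. Therefore $D=A-B$, where

$$A(p):=\sum_{\{i,k\}\text{ monochromatic}}w_{ik}|p_i-p_k|,\qquad B(p):=\sum_{\{i,k\}\text{ bichromatic}}w_{ik}|p_i-p_k| .$$

With $\operatorname{sgn}(0)=0$, and with $w_{ik}=0$ for non-edges, we obtain

$$b_i=-2\beta\sum_kw_{ik}s_is_k\operatorname{sgn}(p_i-p_k). \tag{3}$$

So particles attract each other along monochromatic edges and repel each other along bichromatic edges. If $D(p)<0$, some cell holds a search point better than $x$.

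The danger is that the particles stay in one bunch in which the repelling forces cancel. Such a bunch would diffuse as a whole, and all particles would become positively correlated. The next lemma rules this out, because it implies that particles of different colors are never positively correlated.

**Lemma 2.** *Let $z_i:=s_ip^*_i(t)$. If $\varphi,\psi\colon\mathbb Z^n\to\mathbb R$ are odd, nondecreasing in every coordinate, and of at most linear growth, then $E(\varphi(z)\psi(z))\ge0$.*

*Proof.* We use the following theorem of Harris [8]. Consider a monotone continuous-time Markov chain on a finite partially ordered set that starts in a fixed state and jumps only between comparable states. Then, at every time, any two nondecreasing functions of the state have nonnegative covariance.

In the new coordinates,

$$D=\sum_{\text{monochromatic}}w_{ik}|z_i-z_k|-\sum_{\text{bichromatic}}w_{ik}|z_i+z_k| .$$

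Since $|d+1|-|d|$ is nondecreasing in $d$, the increment $D(z+e_i)-D(z)$ is nonincreasing in every $z_k$ with $k\ne i$. By (2), the rate at which $z_i$ increases is nondecreasing in the other coordinates, and the rate at which it decreases is nonincreasing in them.

Suppress all jumps that leave the box $\{-K,\dots,K\}^n$. Two copies $z\le z'$ of this chain can be kept ordered. In a coordinate with $z_i=z_i'$, we let $z_i'$ increase whenever $z_i$ does, and we let $z_i$ decrease whenever $z_i'$ does. In the other coordinates, the copies jump at different times. Hence the chain is monotone. Every jump changes one coordinate, so Harris' theorem applies.

The function $D$ is even. Therefore $z$ and $-z$ have the same distribution, and $\varphi$ and $\psi$ have mean 0. Finally, let $K\to\infty$. The expectations converge, since the number of jumps up to time $t$ is dominated by a Poisson variable that does not depend on $K$. □

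**Lemma 3.** *There is a time $t\le\tau$ with $E(D(p^*(t)))\le-n/(3\beta)$.*

*Proof.* Let $I_D$ and $I_B$ be the integrals of $E(D(p^*(t)))$ and $E(B(p^*(t)))$ over $[0,\tau]$. We prove three inequalities for them.

*The spread of the particles.* By (3), $\sum_ip_ib_i=-2\beta D$. Hence $L^*\|p\|_2^2\le-4\beta D+3n/2$, and

$$E\|p^*(\tau)\|_2^2\le-4\beta I_D+\tfrac32n\tau. \tag{4}$$

*The separation of the colors.* Let $Z:=\sum_jz_j$. In the drift $\sum_js_jb_j$ of $Z$, the monochromatic edges cancel. What remains is $4\beta Y$, where

$$Y:=\sum_{\{i,k\}\text{ bichromatic}}w_{ik}\operatorname{sgn}(z_i+z_k).$$

Thus $L^*Z^2\ge8\beta YZ$. By Lemma 2, $E(\operatorname{sgn}(z_i+z_k)\,z_j)\ge0$ for all $j$. Keeping only $j=i$ and $j=k$ gives $E(YZ)\ge E(B)$. Together with $Z^2\le n\|p\|_2^2$, this yields

$$8\beta I_B\le n\cdot E\|p^*(\tau)\|_2^2. \tag{5}$$

*The center of mass.* Fix a bichromatic edge $\{i,k\}$. Let $C$ be the connected component containing it, $n':=|C|$, and $M:=\sum_{j\in C}p^*_j(t)$. By (3), $\sum_{j\in C}b_j=0$. So $M$ jumps by $+1$ and by $-1$ at equal rates, whose sum $r$ lies in $[n'/2,3n'/2]$. We have $L^*M^2=r$ and $L^*M^4=r(6M^2+1)$. For $t\ge1$, this gives

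$$\tfrac12n't\le E(M^2)\le\tfrac32n't\qquad\text{and}\qquad E(M^4)\le\tfrac{27}4(n't)^2+\tfrac32n't\le9(n't)^2 .$$

By Hölder's inequality, $E|M|\ge E(M^2)^{3/2}/E(M^4)^{1/2}\ge\sqrt{n't}/9$.

On the other hand, $C$ is connected and all weights are at least 1. Hence $|M|/n'\le|z_k|+A+B$. Lemma 2 gives $E(z_i\operatorname{sgn}z_k)\ge0$, and therefore

$$E|z_k|\le E\bigl((z_i+z_k)\operatorname{sgn}z_k\bigr)\le E|z_i+z_k|\le E(B).$$

Since $A+2B=D+3B$, we conclude that $E(D+3B)\ge\sqrt{t/n}/9$ for $t\ge1$. For $t<1$, we use $D+3B\ge0$. Integration and $\sqrt\tau=16n^{5/2}/\beta$ lead to

$$I_D+3I_B\ge\frac{2(\tau^{3/2}-1)}{27\sqrt n}\ge\frac{\tau^{3/2}}{14\sqrt n}=\frac{8n^2\tau}{7\beta}. \tag{6}$$

By (4) and (5), $I_B\le-nI_D/2+3n^2\tau/(16\beta)$. Inserting this into (6), we get

$$-\Bigl(\frac{3n}2-1\Bigr)I_D\ge\Bigl(\frac87-\frac9{16}\Bigr)\frac{n^2\tau}\beta\ge\frac{n^2\tau}{2\beta}.$$

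Hence $I_D\le-n\tau/(3\beta)$, which implies the lemma. □

The next lemma turns a negative expected deficit into a run time bound. It holds for every admissible crossover and every rule of strength $\beta$.

**Lemma 4.** *Assume that for every non-optimal founder there is a time $t\le\tau$ with $E(D(p(t)))\le-n/(6\beta)$. Then Algorithm 1 finds an optimum within an expected number of $O(n^4W^2/\beta)$ epochs, $O(n^{10}W^2/\beta^3)$ fitness evaluations, and $O(n^{15}W^2/\beta^5)$ steps.*

*Proof.* Let $\pi$ be the probability that $D(p(t))<0$ and $R<m$. Since $|D(p(t))|\le2WR$, Lemma 1 gives

$$\frac n{6\beta}\le2Wm\pi+4Wn\tau e^{-\tau/6}\le2Wm\pi+\frac n{12\beta}.$$

Thus $\pi\ge n/(24\beta Wm)\ge n/(3m)$. Again by Lemma 1, an epoch improves on $x$ with probability at least

$$\pi-e^{-m\tau}\ge\pi/2=\Omega\bigl(\beta/(n^4W)\bigr).$$

There are at most $W$ improvements, which proves the bound on the number of epochs.

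An epoch has $\ell=O(n\tau^2)$ steps. In each step, the child differs from the resident with probability at most $2nq/(4m-2)$. Hence, whatever happened before, an epoch costs $O(n\tau)$ expected evaluations. □

Lemmas 3 and 4 prove our first result.

**Theorem 1.** *Consider an unfrustrated Ising model on an arbitrary graph with integer weights and $\sum|w_{ik}|\le W$. The cellular GIGA with one-gene crossover and the linear rule of strength $\beta=1/(8W)$ finds an optimum within an expected number of $O(n^{10}W^5)$ fitness evaluations and $O(n^{15}W^7)$ steps. Its population size is $O(n^5W^2)$.*

No step of this GA transfers more than one bit. A region is reversed because its particles travel along the line together.

## 5 Uniform, One-Point, and Two-Point Crossover

With the usual operators, particles of both colors may jump together. The states before and after such a jump are incomparable in the coordinates $z$, and Harris' theorem no longer applies. However, joint jumps require particles on the same site, and this is rare under weak selection.

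The instability of the zone makes it difficult to compare single trajectories. We compare expectations instead, by the classical method of interpolating between two semigroups. Let $\nabla_i\varphi(p):=\varphi(p+e_i)-\varphi(p)$, and let $\|\cdot\|$ denote the supremum norm.

**Lemma 5.** *There is an absolute constant $c>0$ with the following property. Let $F\colon\{0,1\}^n\to[0,W]$ and the founder be arbitrary, let the crossover be admissible, and let the rule have strength $\beta\le c\,n^{-16}W^{-6}$. If $\|\nabla_i\varphi\|\le1$ for all $i$, then for all $t\le\tau$*

$$\bigl|E\varphi(p(t))-E\varphi(p^*(t))\bigr|\le\frac n{6\beta W}.$$

*Proof.* Put $\theta:=\beta^2\tau=256n^5$ and $u_t(p):=E(\varphi(p^*(t))\mid p^*(0)=p)$. Differentiating $E\,u_{t-r}(p(r))$ with respect to $r$ shows that

$$E\varphi(p(t))-E\varphi(p^*(t))=\int_0^tE\bigl[(L-L^*)u_{t-r}(p(r))\bigr]\,dr. \tag{7}$$

In both processes, a particle has a drift of at most $4\beta W$ in absolute value and jumps at rate at most 2. So, from any initial state and for $t\le\tau$,

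$$E|p_i(t)-p_i(0)|\le4\beta W\tau+\sqrt{2\tau}\le6W\theta/\beta. \tag{8}$$

In particular, $\|u_t-\varphi\|\le6nW\theta/\beta$.

*Step 1: Collisions.* Fix $i\ne k$. If $p_i\ne p_k$, a jump moves at most one of the two particles, so $L|p_i-p_k|\ge-8\beta W$. If $p_i=p_k$, the two particles are separated at rate at least $(2/q)\cdot(2q/n)\cdot(1/4)=1/n$. By Dynkin's formula and (8), the expected time in $[0,\tau]$ with $p_i=p_k$ is at most

$$n\bigl(E|p_i(\tau)-p_k(\tau)|+8\beta W\tau\bigr)\le20nW\theta/\beta .$$

If $N(p)$ denotes the number of unordered pairs of particles on a common site, then

$$\int_0^\tau E\,N(p(r))\,dr\le10n^3W\theta/\beta. \tag{9}$$

*Step 2: First differences of $u_t$.* Let $L^0$ and $H_t$ be the generator and the semigroup of $n$ independent walks that jump at rate $1/2$ in each direction. The displacement of one walk at time $t$ is the difference of two independent Poisson variables with mean $\lambda=t/2$. For such a variable $P$,

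$$\sum_j|\operatorname{Prob}(P=j)-\operatorname{Prob}(P=j-1)|=E|1-P/\lambda|\le\lambda^{-1/2}.$$

Let $\kappa(t):=\min\{2,\sqrt{2/t}\}$. It follows that, for bounded $\psi$ and $i\ne k$,

$$\|\nabla_iH_t\psi\|\le\kappa(t)\|\psi\|\qquad\text{and}\qquad\|\nabla_i\nabla_kH_t\psi\|\le\kappa(t)^2\|\psi\| .$$

Moreover, $H_t$ commutes with $\nabla_i$, and $\int_0^\delta\kappa(r)\,dr\le3\sqrt\delta$.

Let $\Gamma:=\sup_{t\le\tau}\max_i\|\nabla_iu_t\|$, which is finite by (8). By (2), $\|(L^*-L^0)u_t\|\le2n\beta W\Gamma$. For $\delta\le t$, Duhamel's formula reads

$$u_t=H_\delta u_{t-\delta}+\int_0^\delta H_r(L^*-L^0)u_{t-r}\,dr. \tag{10}$$

We choose $\delta:=\min\{t,(12n\beta W)^{-2}\}$ and apply $\nabla_i$. The integral contributes at most $\Gamma/2$. If $\delta=t$, the first term contributes at most 1. Otherwise, we write $u_{t-\delta}=\varphi+(u_{t-\delta}-\varphi)$ and see that it contributes at most $1+\kappa(\delta)\cdot6nW\theta/\beta\le1+102n^2W^2\theta$. Hence

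$$\Gamma=O(n^2W^2\theta).$$

*Step 3: Second differences of $u_t$.* Now we use (10) with $\delta=t$. Since $\int_0^\tau\kappa(r)^2dr=O(\ln\tau)$, we obtain

$$\Gamma_2(t):=\max_{i\ne k}\|\nabla_i\nabla_ku_t\|\le\kappa(t)+O(n\beta W\Gamma\ln\tau).$$

*Step 4: The generators.* Let $a_\pm(U)$ be the probability of accepting the move from $p$ to $p\pm\mathbf 1_U$, and let $a^*_\pm(i)$ be the rate in (2). Recall that $U=T\cap S_c$. Since $\operatorname{Prob}(i\in T)=q$, we have

$$(L-L^*)u_t(p)=\frac1q\sum_{c,\pm}E_T\Bigl[a_\pm(U)\bigl(u_t(p\pm\mathbf 1_U)-u_t(p)\bigr)-\sum_{i\in U}a^*_\pm(i)\bigl(u_t(p\pm e_i)-u_t(p)\bigr)\Bigr].$$

The bracket vanishes if $U=\emptyset$. If $|U|=1$, its absolute value is at most $4\beta^2W^2\Gamma$ by (1).

Let $|U|=j\ge2$. Moving the particles one after the other, we see that the increment for $U$ differs from the sum of the single increments by at most $\binom j2\Gamma_2(t)$. Furthermore, $|a_\pm(U)-a^*_\pm(i)|\le3\beta W$ and $j\le2\binom j2$. So the bracket is at most $\binom j2(\Gamma_2(t)+6\beta W\Gamma)$ in absolute value.

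A given position, and hence a given pair, lies in $T$ with probability at most $q$. Therefore

$$|(L-L^*)u_t(p)|\le8n\beta^2W^2\Gamma+2N(p)\bigl(\kappa(t)+O(n\beta W\Gamma\ln\tau)\bigr).$$

We insert this into (7). For the term with $\kappa(t-r)$, we use $2N\le n^2$ if $t-r\le1/\beta$. For the remaining times, we use $\kappa(t-r)\le\sqrt{2\beta}$ and (9). This term thus contributes $O(n^3W\theta\beta^{-1/2})$. By (9), the other terms contribute $O(n^4W^2\theta\Gamma\ln\tau)$. Altogether, the absolute value of (7) is

$$O\bigl(n^8W\beta^{-1/2}+n^{16}W^4\ln\tau\bigr)=\frac n{\beta W}\cdot O\bigl(n^7W^2\beta^{1/2}+n^{15}W^5\beta\ln\tau\bigr).$$

Let $\beta\le c\,n^{-16}W^{-6}$ with a small constant $c$. Then $\ln\tau\le3\ln(1/\beta)$, and $\beta\ln(1/\beta)$ is increasing in this range. Hence the last factor is $O(c^{1/2}+c\ln(1/c))$. This is at most $1/6$ if $c$ is small enough. □

We apply Lemma 5 to $\varphi=D/W$ at the time given by Lemma 3. This yields $E(D(p(t)))\le-n/(6\beta)$, which is the assumption of Lemma 4. We have proved the main result.

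**Theorem 2.** *Consider an unfrustrated Ising model on an arbitrary graph, with an arbitrary order of the vertices, integer weights, and $\sum|w_{ik}|\le W$. Let the cellular GIGA use an admissible crossover and a rule of strength $\beta\le c\,n^{-16}W^{-6}$. Then it finds an optimum within an expected number of $O(n^{10}W^2/\beta^3)$ fitness evaluations and $O(n^{15}W^2/\beta^5)$ steps.*

*In particular, for $\beta=c\,n^{-16}W^{-6}$, the population size and the expected run time are polynomial in $n$ and $W$. This holds for uniform, one-point, and two-point crossover, each combined with any of the three rules of Section 2.*

## 6 External Fields

Without a field, the optimum is easy to find for anyone who knows the graph. Now let every vertex have an integer field $h_i$, and let

$$g(x):=f(x)+\sum_{i:\,h_is_i>0}|h_i|,\qquad W\ge\sum|w_{ik}|+\sum|h_i| .$$

The edges are still assumed to be unfrustrated, but the fields may contradict them and each other. For positive weights, maximizing $g$ is the minimum $s$-$t$-cut problem in undirected graphs (Picard and Ratliff [16]). Simple single-objective EAs are known to fail on cut problems (Neumann, Reichel, and Skutella [15]).

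The function $g$ has no spin-flip symmetry. However, the mean fitness of a complementary pair, $\tilde g(x):=(g(x)+g(\bar x))/2$, equals $f(x)$ up to an additive constant and has values in $[0,W]$.

**Algorithm 2.** Run Algorithm 1 on $\tilde g$. After each execution of Step 4, perform an additional epoch on $g$ with the founders $x$ and $\bar x$. The additional epochs do not influence the choice of $x$. Record the search point with the largest $g$-value.

**Theorem 3.** *Let the edges be unfrustrated, let all weights and fields be integers, and let $W$ be as above. With the operators and parameters of Theorem 1 or Theorem 2, Algorithm 2 finds a maximum of $g$ within the expected time bounds of the respective theorem.*

*Proof.* An additive constant does not affect the previous proofs. So, within the stated bounds, $x$ satisfies all edges, and it keeps this property. It suffices to show that an additional epoch then succeeds with probability at least $1/2$. The argument is the usual potential argument for subgradient methods, since $D$ is now the Lovász extension [12] of a cut function.

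We may assume that $x=1^n$ and that all weights are positive. We identify a search point with its set of ones, so cell $u$ holds $\{i\mid p_i\ge u\}$. Let $w(X,X')$ be the total weight between $X$ and $X'$, and let $h(X):=\sum_{i\in X}h_i$. Up to a constant, $g(X)=h(X)-w(X,\bar X)$. Moreover,

$$D(p)=\sum_{\{i,k\}}w_{ik}|p_i-p_k|-\sum_ih_ip_i,\qquad b_i=2\beta\Bigl(h_i-\sum_kw_{ik}\operatorname{sgn}(p_i-p_k)\Bigr).$$

Let $S$ be an inclusion-minimal maximizer of $g$, let $v:=2\beta/n$, and let $\lambda\in\mathbb R$. For $X=\{i\in S\mid p_i<\lambda\}$, the edges inside $X$ cancel, and

$$\sum_{i\in X}b_i\ge2\beta\bigl(h(X)+w(X,S\setminus X)-w(X,\bar S)\bigr)=2\beta\bigl(g(S)-g(S\setminus X)\bigr)\ge v|X| .$$

The last inequality uses the minimality of $S$ and the integrality of $g$. For $X=\{i\notin S\mid p_i>\lambda\}$, we get in the same way

$$\sum_{i\in X}b_i\le2\beta\bigl(h(X)+w(X,S)-w(X,\bar S\setminus X)\bigr)=2\beta\bigl(g(S\cup X)-g(S)\bigr)\le0 .$$

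We integrate the first inequality over $\lambda<vt$ and the second over $\lambda>0$. With $d_+:=\max\{d,0\}$, this gives

$$\sum_{i\in S}(vt-p_i)_+(v-b_i)\le0\qquad\text{and}\qquad\sum_{i\notin S}(p_i)_+b_i\le0 .$$

Define

$$\Psi(t,p):=\sum_{i\in S}(vt-p_i)_+^2+\sum_{i\notin S}(p_i)_+^2 .$$

Since $(d\pm1)_+^2\le d_+^2\pm2d_++1$, we obtain $(\partial_t+L^*)\Psi\le3n/2$. Hence $E\Psi(\tau,p^*(\tau))\le3n\tau/2$.

The function $\varphi:=\Psi(\tau,\cdot)^{1/2}$ is a Euclidean distance to a set, so $\|\nabla_i\varphi\|\le1$. In the setting of Theorem 1 we have $p=p^*$, and in that of Theorem 2 we apply Lemma 5. In both cases,

$$E\varphi(p(\tau))\le\sqrt{3n\tau/2}+n/(6\beta)\le20n^3/\beta .$$

We have $v\tau/2=256n^4/\beta$. By Markov's inequality, $\varphi(p(\tau))<v\tau/2$ with probability at least $9/10$. In this case, the particles of $S$ lie above $v\tau/2$ and all others lie below it. So the cell $\lceil v\tau/2\rceil$ holds $S$. By Lemma 1, the epoch contains $S$ with probability at least $1/2$. □

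## 7 A Comparison with Elitist and Mutation-Based Algorithms

Weak selection cannot be replaced by plus-selection, which accepts a child iff it is not worse than the resident. We use two cliques joined by an edge, a type of graph considered in [3].

**Proposition 1.** *Let $n\ge6$ be even. Form one clique on the odd positions and one on the even positions, join them by one edge, and use unit weights. From the founder $x=0101\dots01$, neither GIGA nor the cellular GIGA with plus-selection ever creates an optimum by one-gene, one-point, or two-point crossover. With uniform crossover, they need at least $2^{n-1}$ expected steps.*

*Proof.* The founders violate one edge. A search point that is not constant on both cliques violates at least $n/2-1\ge2$ edges and is rejected. Hence the population contains only $x$ and $\bar x$ until an optimum is created. This requires that the mask is exactly one of the two cliques. The probability of such a mask is $2^{1-n}$ for uniform crossover and 0 for the other operators. □

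Theorems 1 and 2 hold from every founder. They cover this instance, and they also cover the trees on which $(\mu+\lambda)$ EAs need exponential expected time [17], now in any encoding.

We do not claim a separation from all mutation-based algorithms. On a $d$-regular graph with unit weights, one may flip a random bit and accept with probability $1/2+\Delta/(2d)$. This is the voter model, which reaches consensus in expected polynomial time (see Donnelly and Welsh [5]). That rule depends on the common degree, whereas the cellular GIGA needs only an upper bound on the total weight.

## Conclusions

On unfrustrated Ising models with polynomially bounded integer weights, a GA needs neither a special graph nor a suitable encoding to be polynomial. Complementary founders, local mating, and weak selection suffice, and the choice among the usual crossover operators does not matter. The reason is that the hybrid zone between a non-optimal search point and its complement is unstable.

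The bounds are qualitative, and on the ring they are far worse than those of [7]. The algorithm also restarts from complementary founders, so the results do not cover a single run from a random population. It remains open whether such a run succeeds on all graphs. We also do not know whether a purely mutation-based algorithm, unary unbiased in the sense of Lehre and Witt [11], can be polynomial on all graphs.
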